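\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage[round,authoryear]{natbib}
\usepackage{sectsty}
\sectionfont{\centering\normalfont\scshape}
\subsectionfont{\centering\normalfont}
\newtheorem{lemma}{{\sc Lemma}}[section]
\newtheorem{cor}{{\sc Corollary}}[section]
\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{defn}{{\sc Definition}}[section]
\newenvironment{proof}[1][Proof]{\noindent {\sl #1\/}:\enspace}{\hfill $\blacksquare$ \vspace{12pt}}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1:}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\Rev}{\mathrm{Rev}}

\begin{document}

\title{\bf Finite Range Mechanisms for Many Buyers\\ with Income Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A seller faces $n$ buyers with continuous preferences that need be neither quasilinear nor single-crossing, and that have an arbitrary joint distribution. Suppose there are finitely many allocations, the seller can exclude buyers, and lotteries over allocations and payments are evaluated by expected utility. We show that the revenue of every strategy-proof and individually rational mechanism with non-negative, locally bounded payments is approached by exactly strategy-proof and individually rational mechanisms with finitely many messages and finite range. Without lotteries the answer changes. Deterministic finite range mechanisms always approach at least the fraction $1/n$ of the optimal deterministic revenue. With many goods this fraction cannot be improved, even for independent and identically distributed quasilinear buyers, and even if the range may be countable.
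\end{abstract}

Key words: strategy-proof, finite range, non-quasilinear preferences, correlated types, lotteries

\section{\bf Introduction}

A seller has some goods and faces $n$ buyers. Each buyer privately knows her preference over allocations and payments. The preferences may exhibit income effects, risk aversion and complementarities, and they may be correlated across buyers. The seller uses a strategy-proof and individually rational mechanism. We ask whether she loses revenue by confining herself to mechanisms with finite range.

For one buyer much is known. \citet{HN}, \citet{MP} and \citet{BGN} approximate revenue by finite menus when preferences are quasilinear, and \citet{CM} do so for a buyer with a private budget. \citet{Goswami} proves the approximation for one good on closed intervals of rich single-crossing domains, which allow income effects. For several buyers, \citet{BNS} study auctions of one good with finitely many bids. For several goods and independent quasilinear buyers, \citet{GW} round the reports and obtain mechanisms that are approximately strategy-proof. The multi-good robustness results of \citet{BCD} concern Bayesian incentives.

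The difficulty with several buyers is feasibility. Any change in a menu makes some types switch to a distant option. With one buyer this costs some revenue, which discounts can control. With two buyers it may allocate the same good twice. Nor can the seller simply cancel trade at the offending profiles, since a buyer would then misreport in order to avoid them.

We give two answers. Theorem \ref{thm:lottery} says that if lotteries are available, then finite range is without loss of generality. It assumes finitely many allocations, the possibility of excluding buyers, expected utility, and non-negative, locally bounded payments. The types may be infinite dimensional, and the prior may be correlated and singular. The approximating mechanisms are exactly strategy-proof, individually rational and feasible at every profile. They use finitely many messages, and their revenue guarantee survives small errors in the prior. As a corollary, the optimal revenue can be attained in the limit from samples, whatever the prior.

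Theorems \ref{thm:lower} and \ref{thm:upper} say that among deterministic mechanisms, finite range guarantees exactly the fraction $1/n$ of the revenue. For $n=1$ this is the conclusion of \citet{Goswami} without the single-crossing assumption. For $n\geq 2$ there is an auction of indivisible goods to i.i.d.\ quasilinear buyers in which a Vickrey--Clarke--Groves mechanism sells to everyone with high probability, while every deterministic strategy-proof and individually rational mechanism with countably many prices rarely serves more than one buyer. We know of no published version of either answer for several buyers.

The proof of Theorem \ref{thm:lottery} rests on two observations: $(1)$ the cell of a coarse partition that contains a buyer's type can be elicited strictly, and this outweighs all errors made at much finer partitions; $(2)$ if a mechanism is discretized at many scales, then at \emph{every} profile all but a bounded number of scales nearly agree with a finer one. Averaging over the scales makes the violation of feasibility uniformly small. The device in $(1)$, a strict incentive given with small probability, comes from \citet{AM}; see also \citet{FKKV}. Theorem \ref{thm:lower} adapts the discounting argument of the one-buyer literature. Theorem \ref{thm:upper} reflects the rigidity found by \citet{Roberts} and \citet{LMN}, but their characterizations do not cover mechanisms that exclude buyers at will. Its proof borrows the linearity test of \citet{BLR} and the conditioning argument of \citet{Montanari} and \citet{RT}.

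Section \ref{sec:pre} sets up the model. Section \ref{sec:result} contains the results and their proofs, and Section \ref{sec:con} discusses their scope.

\section{\bf Preliminaries}\label{sec:pre}

Buyer $i$ receives an allocation from a compact metric space $X_i$, in which $0$ stands for receiving nothing. The set of feasible allocations is $\mathbb X\subseteq\prod_iX_i$. We assume that the seller can exclude buyers, i.e., a feasible allocation remains feasible if any of its coordinates is replaced by $0$. We also assume that each $x_i\in X_i$ is feasible when the others receive $0$. For example, $X_i$ may consist of the subsets of a finite set of goods. In \citet{Goswami}, $n=1$ and $X_1=[0,1]$. A bundle is a pair $(t,x)\in\mathbb Z_i=[0,\infty[\,\times X_i$, where $t$ is the payment. We write $o=(0,0)$.

\begin{defn}[Types]\rm
A {\bf type} of buyer $i$ is a continuous function $v:\mathbb Z_i\to\Re$ that is strictly decreasing in $t$, normalized so that $v(0,0)=0$ and $v(1,0)=-1$. Let $g(v)=\max_xv(0,x)$. The type is {\bf trivial} if $g(v)=0$.
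\end{defn}

\noindent Every continuous, complete and transitive preference under which paying less is strictly better has such a representation. Under uniform convergence on compact sets the types form a Polish space. The domain $\Theta_i$ is any Borel set of types, and $\Theta=\prod_i\Theta_i$ carries the maximum of the coordinate metrics. Profiles are written $u=(u_i,u_{-i})$.

We use lotteries only when every $X_i$ is finite. A {\bf lottery} is a probability measure $\lambda$ on $\mathbb Z_i$ with bounded support, and type $v$ values it at $v(\lambda)=\int v\,d\lambda$. Bundles are identified with degenerate lotteries. Let $q_\lambda$ be the marginal of $\lambda$ on $X_i$. A profile of lotteries $(\lambda_i)$ is {\bf feasible} if the $q_{\lambda_i}$ are the marginals of a probability measure on $\mathbb X$.

Let the distance between $(t,x)$ and $(t',x')$ be $\min\{1,|t-t'|\}$ if $x=x'$, and $1$ otherwise. Let $d$ be the corresponding Kantorovich distance between lotteries. It is jointly convex and at most $1$, and the lotteries on $[0,T]\times X_i$ form a compact set for it. We also use the jointly convex function
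$$\ex(\lambda,\lambda')=\sum_{x\neq0}\big(q_\lambda(x)-q_{\lambda'}(x)\big)^+ .$$
Note that $\ex\leq d$ and $\ex(o,\lambda')=0$.

\begin{defn}[Mechanisms]\rm
A {\bf mechanism} is a Borel map $F=(F_1,\ldots,F_n)$ from $\Theta$ to feasible profiles of lotteries or of bundles, whose payments are bounded on each compact subset of $\Theta$. It is
\begin{itemize}
\item {\bf deterministic} if its values are profiles of bundles;
\item {\bf strategy-proof} if $u_i(F_i(u))\geq u_i(F_i(v,u_{-i}))$ for all $i$, $u\in\Theta$ and $v\in\Theta_i$;
\item {\bf individually rational} if $u_i(F_i(u))\geq0$ for all $i$ and $u\in\Theta$;
\item {\bf finite} if its lotteries have finite supports and it depends on each $u_i$ only through a finite partition of $\Theta_i$.
\end{itemize}
\end{defn}

\noindent A finite mechanism has finite range and needs only finitely many messages. Under individual rationality a trivial type pays nothing. For quasilinear buyers the bound on payments is no restriction, because a random payment can be replaced by its mean, which individual rationality bounds.

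The first lemma repairs small violations of feasibility. The second provides strict incentives. In both, every $X_i$ is finite.

\begin{lemma}\rm\label{lem:thin}
Let $(\lambda_i^*)$ be feasible and $\ex(\lambda_i,\lambda_i^*)\leq\eta$ for all $i$. Then the lotteries $(\lambda_i+n\eta\, o)/(1+n\eta)$ form a feasible profile.
\end{lemma}

\begin{proof}
Take a probability measure on $\mathbb X$ with marginals $q_{\lambda^*_i}$. For each $i$ and $x\neq0$, add the mass $(q_{\lambda_i}(x)-q_{\lambda_i^*}(x))^+$ at the allocation that gives $x$ to $i$ and $0$ to the others. Add mass at $(0,\ldots,0)$ to make the total $1+n\eta$, and normalize. Each buyer now receives each $x\neq0$ with at least the required probability. Exclude her with a suitable probability, depending on $x$, to obtain equality.
\end{proof}

\begin{lemma}\rm\label{lem:score}
Consider finitely many disjoint compact sets of types of a buyer, and let $c>0$. There are $\gamma>0$ and a map $s$ with finite range, from the union of these sets to lotteries with finite support, such that $|v(s(w))|\leq c$ for all $v,w$ in the union, and $v(s(v))\geq v(s(w))+\gamma$ whenever $v$ and $w$ lie in different sets.
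\end{lemma}

\begin{proof}
Let $v\neq w$. Choose a bundle $z$ and a number $a$ strictly between $v(z)$ and $w(z)$. The signed measure $\delta_z+a\delta_{(1,0)}-(1+a)\delta_o$ has total mass zero, and the integrals of $v$ and $w$ against it have opposite signs. Its normalized positive and negative parts are therefore two lotteries that $v$ and $w$ rank strictly and oppositely. The pairs $(v,w)$ from different sets form a compact set. Hence finitely many pairs of lotteries suffice for all of them, with a uniform positive margin. Let $s(v)$ draw one of these pairs uniformly and give the member preferred by $v$, ties being broken in a fixed way. Mixing with $o$ gives the bound $c$ and keeps the margin positive.
\end{proof}

\section{\bf The Results}\label{sec:result}

A {\bf prior} is any Borel probability measure $\mu$ on $\Theta$. Priors carry the weak topology. The expected sum of payments under $F$ is denoted by $E_\mu[F]\in[0,\infty]$.

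\subsection{Mechanisms with Lotteries}

\begin{theorem}\rm\label{thm:lottery}
Let every $X_i$ be finite, let $\mu$ be a prior, and let $F$ be a strategy-proof and individually rational mechanism. For every $\epsilon_0>0$ and $r<E_\mu[F]$ there is a finite, strategy-proof and individually rational mechanism $G$ such that
\begin{itemize}
\item[$(i)$] with $\mu$-probability at least $1-\epsilon_0$, $d(F_i(u),G_i(u))\leq\epsilon_0$ for every buyer $i$ whose type is not trivial;
\item[$(ii)$] $E_\nu[G]>r$ for all priors $\nu$ in a neighborhood of $\mu$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\epsilon\in\,]0,\frac12[$. We say in Step 5 how small it must be.

\step{1} We find compact sets on which $F$ is well behaved. Choose compact $K_i\subseteq\Theta_i$ such that $K=\prod_iK_i$ has $\mu(K)>1-\epsilon$. Let $T$ bound the payments on $K$, and let $\|\cdot\|$ be the supremum norm on $[0,T]\times X_i$. Put $V_i(u)=u_i(F_i(u))\geq0$. By strategy-proofness, on $K$ we have
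$$V_i(v,u_{-i})=\max_{w\in K_i}v(F_i(w,u_{-i})),$$
which is $1$-Lipschitz in $v$ for $\|\cdot\|$. Thus $u_{-i}\mapsto V_i(\cdot,u_{-i})$ is a Borel map into the separable space of continuous functions on $K_i$.

By Lusin's theorem there are compact $C_i\subseteq K_{-i}$ and $D_0\subseteq K$ such that $V_i$ is continuous on $D_i=K_i\times C_i$, $F$ is continuous on $D_0$, and $\mu(D_0\cap\cdots\cap D_n)>1-\epsilon$. Note that $D_i$ contains every deviation of buyer $i$ within $K_i$, including deviations to profiles outside the support of $\mu$.

Choose $c>0$ such that the event that $0<g(u_i)<3c$ for some $i$ has probability below $\epsilon$. Choose $N$ such that, for each $i$, the lotteries on $[0,T]\times X_i$ are covered by $N$ sets of diameter at most $\epsilon$. Fix an integer $L\geq N/\epsilon$.

\step{2} We discretize $F$ at levels $j=1,\ldots,L$, in this order. Put $\rho_1=\epsilon c/2$. Given $\rho_j$, choose $\sigma_j>0$ such that, for all $i$ and all $u,u'\in K$ at distance at most $\sigma_j$,
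\begin{itemize}
\item $\|u_i-u_i'\|\leq\rho_j$;
\item $|V_i(u)-V_i(u')|\leq\rho_j$ if $u,u'\in D_i$;
\item $d(F_i(u),F_i(u'))\leq\epsilon$ if $u,u'\in D_0$.
\end{itemize}
A \emph{representative} of a non-empty set $B\subseteq K$ is a profile $u^B\in K$ that is within $\sigma_j$ of every point of $B$ and belongs to each of $D_0,\ldots,D_n$ that $B$ meets. Every set of sufficiently small diameter has one. Otherwise there would be sets without representatives that shrink to a point and all meet the same sets $D_h$. The limit point lies in these $D_h$ and eventually represents them, a contradiction.

For each $i$ choose finitely many disjoint compact subsets of $K_i$, the \emph{cells} of level $j$. Call a product of cells a \emph{box}. By inner regularity we can arrange that every box has a representative, and that the boxes cover $K$ up to probability $\epsilon/L$.

The \emph{target} of a box $B$ is $F(u^B)$ with payments rounded down to a finite grid. The grid is so fine that rounding moves each lottery by at most $\epsilon$, and raises its value to each type in $K_i$ by at most $\rho_j$. Targets are feasible. Apply Lemma \ref{lem:score} to the cells of each buyer, with the constant $c$. This gives maps $s_i^j$ and a common margin $\gamma_j$. Put $\rho_{j+1}=\min\{\rho_j,\epsilon\gamma_j/5\}$.

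Let $A_i$ be the set of types that lie in a cell at every level, and $A=\prod_iA_i$. Then $\mu(K\setminus A)\leq\epsilon$. The \emph{address} of a type in $A_i$ is the list of its $L$ cells. For $u\in A$ let $y^j(u)$ be the target of the level $j$ box that contains $u$.

\step{3} We define the menus. Fix a buyer $i$ and the addresses of the others. Call $i$ \emph{active} if some $\hat u_{-i}\in C_i$ has these addresses. If she is not active, put $M^j=\{o\}$ for all $j$.

Suppose she is active. For $v\in A_i$ write $z^k(v)=y_i^k(v,\hat u_{-i})$ and $W(v)=V_i(v,\hat u_{-i})\geq 0$. For all $v,w\in A_i$ and every level $k$,
\begin{equation}\label{eq:almost}
v(z^k(w))\leq W(v)+2\rho_k,\qquad v(z^k(v))\geq W(v)-2\rho_k .
\end{equation}
To see this, let $B$ be the level $k$ box containing $(w,\hat u_{-i})$. It meets $D_i$, so $u^B\in D_i$. Strategy-proofness gives $v(F_i(u^B))\leq V_i(v,u^B_{-i})\leq W(v)+\rho_k$. If $w=v$, then also $v(F_i(u^B))\geq V_i(u^B)-\rho_k\geq W(v)-2\rho_k$. Rounding adds between $0$ and $\rho_k$.

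Let the menu $M^j$ consist of $o$ and all lotteries
\begin{equation}\label{eq:option}
(1-2\epsilon)\,z^k(w)+\epsilon\, s_i^j(w)+\epsilon\,\delta_{(0,x)}
\end{equation}
with $w\in A_i$, $x\in X_i$, $j<k\leq L$ and $d(z^k(w),z^j(w))\leq\epsilon$. This menu is finite.

Call level $j$ \emph{stable} for $v\in A_i$ if $d(z^k(v),z^j(v))\leq\epsilon$ for some $k>j$. The lotteries $z^j(v)$ of the unstable levels are pairwise more than $\epsilon$ apart. Hence at most $N\leq\epsilon L$ levels are unstable for $v$.

\emph{Claim.} If $j$ is stable for $v$, then every best element of $M^j$ for $v$ is either $o$ or within $3\epsilon$ of $z^j(v)$. It is not $o$ if $g(v)\geq3c$.

By stability, for each $x$ the menu contains an option (\ref{eq:option}) with $w=v$. Compare it with an option that has the same $x$, but whose $w$ lies in another cell of level $j$. By (\ref{eq:almost}) the latter gains at most $4\rho_{j+1}$ in the first term. It loses at least $\epsilon\gamma_j>4\rho_{j+1}$ in the second, so it is not best. If instead $w$ lies in the cell of $v$, then $z^j(w)=z^j(v)$, and (\ref{eq:option}) is within $3\epsilon$ of $z^j(v)$. Finally, if $g(v)\geq 3c$, then the option with $w=v$ and the best $x$ is worth at least $-2\rho_1-\epsilon c+3\epsilon c>0$. This proves the claim.

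\step{4} We define $G$. A buyer has finitely many possible menus, each finite. So every $v\in A_i$ has an open neighborhood such that, in each of these menus, an element that is best for a type in the neighborhood is also best for $v$. Types with different addresses form disjoint compact sets, so we may take their neighborhoods disjoint. Give each type in the neighborhood of $v$ the address of $v$. The remaining types have no address.

If all buyers other than $i$ have addresses, then $i$ faces the menus of Step 3. Otherwise all her menus are $\{o\}$. Let $\lambda_i^j$ be the best element of $M^j$ for $u_i$, ties being broken by a fixed order. Put
$$\lambda_i=\frac1L\sum_{j=1}^L\lambda_i^j,\qquad G_i(u)=\frac{\lambda_i+4n\epsilon\,o}{1+4n\epsilon}.$$
The menus of a buyer contain $o$ and do not depend on her report. Hence $G$ is strategy-proof and individually rational. It is Borel and finite, since it depends on a type only through its address and its choices from finitely many menus.

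We check feasibility. If some buyer has no address, then all the others receive $o$, and $G(u)$ is feasible. Otherwise there is $\bar u\in A$ with the same addresses as $u$ such that every $\lambda_i^j$ is best for $\bar u_i$. The profile $\bar y=\frac1L\sum_jy^j(\bar u)$ is feasible. For an active buyer, the claim and convexity give
$$\ex(\lambda_i,\bar y_i)\leq3\epsilon+N/L\leq4\epsilon.$$
For an inactive buyer $\lambda_i=o$. By Lemma \ref{lem:thin}, $G(u)$ is feasible.

\step{5} We compare $G$ with $F$. Let $S$ be the set of $u\in A\cap D_0\cap\cdots\cap D_n$ such that every $g(u_i)$ is zero or at least $3c$. Then $\mu(S)>1-3\epsilon$. At $u\in S$ every buyer is active. The boxes containing $u$ have their representatives in $D_0$, so $d(y^j_i(u),F_i(u))\leq2\epsilon$ for all $i,j$. If $u_i$ is not trivial, the claim gives
\begin{equation}\label{eq:close}
d(G_i(u),F_i(u))\leq 5\epsilon+N/L+4n\epsilon\leq10n\epsilon,
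\end{equation}
however ties are broken. This proves $(i)$ if $10n\epsilon\leq\epsilon_0$.

For $(ii)$, choose $H\geq1$, independently of $\epsilon$, such that the revenue $r'$ of $F$ with each payment capped at $H$ exceeds $r$. If all buyers have addresses at $u$, let $\pi(u)$ be the least total expected payment at $u$ over all ways of breaking ties in the definition of $G$. Otherwise let $\pi(u)=0$. Addresses are locally constant on the open set where they exist, and near any type only that type's best elements can be best. Hence $\pi$ is bounded and lower semicontinuous, and $\{\nu\mid\int\pi\,d\nu>r\}$ is open.

The function $\min\{t,H\}$ is $H$-Lipschitz on bundles, and trivial types pay nothing under $F$. So (\ref{eq:close}) gives
$$\int\pi\,d\mu\geq r'-3nH\epsilon-10n^2H\epsilon,$$
which exceeds $r$ for small $\epsilon$. Since $E_\nu[G]\geq\int\pi\,d\nu$ for every $\nu$, $(ii)$ follows.
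\end{proof}

\noindent Let $\Rev(\mu)$ be the supremum of $E_\mu[F]$ over strategy-proof and individually rational mechanisms.

\begin{cor}\rm\label{cor:1}
Let every $X_i$ be finite.
\begin{itemize}
\item[$(a)$] For every prior, the supremum $\Rev(\mu)$ is unchanged if only finite mechanisms are allowed. Moreover, $\Rev$ is lower semicontinuous.
\item[$(b)$] There is a rule that maps $k$ sampled profiles to a finite, strategy-proof and individually rational mechanism $\hat G_k$, such that for every prior $\mu$, $E_\mu[\hat G_k]\to\Rev(\mu)$ almost surely under independent sampling from $\mu$.
\end{itemize}
\end{cor}

\begin{proof}
Part $(a)$ is immediate from Theorem \ref{thm:lottery}$(ii)$. The space of priors is separable and metrizable. So, for each rational $r$, countably many of the neighborhoods in $(ii)$ cover $\{\mu\mid\Rev(\mu)>r\}$. This gives a single sequence $G^1,G^2,\ldots$ of finite, strategy-proof and individually rational mechanisms with $\sup_lE_\mu[G^l]=\Rev(\mu)$ for all $\mu$.

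Let $l_k\to\infty$ so slowly that, for large $k$, both $l_k$ and the total payments of $G^1,\ldots,G^{l_k}$ are at most $k^{1/4}$. Let $\hat G_k$ have the highest sample revenue among these mechanisms. By Hoeffding's inequality, the probability that one of their sample revenues errs by more than $k^{-1/8}$ is at most $2k^{1/4}\exp(-2k^{1/4})$. The Borel--Cantelli lemma gives $(b)$.
\end{proof}

\subsection{Deterministic Mechanisms}

In this subsection only the ordinal content of the types matters for incentives.

\begin{theorem}\rm\label{thm:lower}
Let every $X_i$ be a compact metric space, let $\mu$ be a prior, and let $F$ be deterministic, strategy-proof and individually rational. For every $r<E_\mu[F]/n$ there is a finite, deterministic, strategy-proof and individually rational $G$ with $E_\mu[G]>r$.
\end{theorem}

\begin{proof}
Write $F_i=(t_i,x_i)$ and choose $i$ with $\int t_i\,d\mu>r$. Under $G$ all other buyers receive $o$. By Lusin's theorem there are $\epsilon>0$ and a compact $D\subseteq\Theta$ on which $F_i$ is continuous, with $\int_Dt_i\,d\mu>r+2\epsilon$. Choose $N$ with $t_i\leq(N+1)\epsilon$ on $D$. For $k=1,\ldots,N$ let $D_k=\{u\in D\mid k\epsilon\leq t_i(u)\leq(k+1)\epsilon\}$.

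For $\delta\in[0,\epsilon]$, let $a(\delta)$ and $b(\delta)$ be the minimum and the maximum of $u_i(t-\delta,x)-u_i(t,x)$ over $u\in D$, $t\in[\epsilon,(N+1)\epsilon]$ and $x\in X_i$. By compactness, $a(\delta)>0$ for $\delta>0$, and $b(\delta)\downarrow0$ as $\delta\downarrow0$. Working downwards, choose $\epsilon=\delta_N>\cdots>\delta_1>\delta_0=0$ with $b(\delta_{k-1})<a(\delta_k)$. Choose $\rho>0$ with $2\rho<a(\delta_k)-b(\delta_{k-1})$ for all $k$.

The function $u_i(F_i(u'))-u_i(F_i(u))$ is continuous on $D\times D$. It is zero if $u=u'$, and non-positive if $u_{-i}=u'_{-i}$. So there is $\sigma>0$ such that it is at least $-\rho$ when $u,u'$ are within $\sigma$, and at most $\rho$ when $u_{-i},u'_{-i}$ are within $\sigma$. Take a finite $\sigma$-net of each $D_k$. Given $u_{-i}$, offer buyer $i$ the bundle $o$ and, for each $k$, the \emph{level $k$} bundles $(t_i(u')-\delta_k,x_i(u'))$, where $u'$ is in the net of $D_k$ and $u'_{-i}$ is within $\sigma$ of $u_{-i}$. She takes her best offer, ties being broken by a fixed order. This mechanism is finite, strategy-proof and individually rational.

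Let $u\in D_k$ and $V=u_i(F_i(u))\geq0$. Some offer of level $k$ is worth at least $V-\rho+a(\delta_k)$. The bundle $o$ and the offers of lower level are worth at most $V+\rho+b(\delta_{k-1})$, which is less. So the buyer pays at least $(k-1)\epsilon\geq t_i(u)-2\epsilon$. The latter bound holds trivially on the rest of $D$. Hence $E_\mu[G]>r$.
\end{proof}

\noindent This construction sells to one buyer only. In general nothing substantially better is possible.

\begin{theorem}\rm\label{thm:upper}
Let $n\geq2$ and $\epsilon>0$. There are a finite set of indivisible goods and a prior $\mu$ under which the buyers are i.i.d., with quasilinear preferences and bounded monotone valuations, such that
\begin{itemize}
\item[$(i)$] some deterministic, strategy-proof and individually rational $F$ has $E_\mu[F]\geq n-\epsilon$;
\item[$(ii)$] under every deterministic, strategy-proof and individually rational $G$ with countable range, the expected sum of the buyers' values, and hence $E_\mu[G]$, is at most $1+\epsilon$.
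\end{itemize}
\end{theorem}

\noindent We need two lemmas. The first says that three price differences cannot be rounded consistently, even if a small set of types is discarded. Let $\mathbb H=\{z\in[-1,1]^3\mid z_1+z_2+z_3=0\}$, with area measured by $dz_1dz_2$. The length of a set $I\subseteq\Re$ is $|I|$.

\begin{lemma}\rm\label{lem:rigid}
Let $\kappa=10^{-3}$. Let $B\subseteq\mathbb H$ and $E_1,E_2,E_3\subseteq[-2,2]$ be compact sets whose complements, in $\mathbb H$ and in $[-2,2]$ respectively, have measure less than $\kappa^2$. Let $P:B\to\Re^3$ satisfy $P_1+P_2+P_3=0$ and, for every $j$ and all $z,z'\in B$, $|P_j(z)-z_j|\leq\frac1{20}$ and
\begin{equation}\label{eq:mono}
P_j(z)<e<P_j(z')\ \text{ for some } e\in E_j\quad\Longrightarrow\quad z_j\leq z_j'.
\end{equation}
Then the range of $P$ is uncountable.
\end{lemma}

\begin{proof}
Suppose that the range is countable.

\step{1} We replace $P$ by three step functions. After shrinking $E_j$ slightly, every value of $P_j$ lies in a \emph{gap}, i.e., a component of $]-2,2[\,\setminus E_j$. For a gap $\Gamma$, let $I(\Gamma)$ be the interior of the convex hull of $\{z_j\mid z\in B,\ P_j(z)\in\Gamma\}$. By (\ref{eq:mono}) these intervals are disjoint for fixed $j$, and $P_j(z)\in\Gamma$ whenever $z\in B$ and $z_j\in I(\Gamma)$. They contain all but countably many of the values of $z_j$ on $B$. The sections of $\mathbb H$ with $z_j$ fixed have lengths between $1$ and $2$, so the intervals cover $[-1,1]$ up to length $\kappa^2$.

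Call a non-empty $I=I(\Gamma)$ \emph{good} if both $|\Gamma|$ and the area of $\{z\in\mathbb H\setminus B\mid z_j\in I\}$ are at most $\kappa|I|$. The other intervals have total length at most $2\kappa$. So the union $U_j$ of the good ones covers $[-1,1]$ up to length $3\kappa$, and $B'=\{z\in B\mid z_j\in U_j\text{ for all }j\}$ covers $\mathbb H$ up to area $19\kappa$.

Let $r\leq2$ be the greatest length of a good interval, over all $j$. Let $g_j$ equal the midpoint of $\Gamma$ on each good $I(\Gamma)$, and $0$ elsewhere. On $B'$ we have $|g_j(z_j)-P_j(z)|\leq\kappa r/2$, and thus $|\sum_jg_j(z_j)|\leq3\kappa r/2$. By permuting coordinates and changing all signs if necessary, we may assume that a good interval $I$ for $j=1$ has $|I|=r$ and $|I\cap[0,1]|\geq r/2$.

\step{2} We show that the increments are almost constant. Identify $(s,w)\in[0,1]^2$ with $(s,-w,w-s)\in\mathbb H$, and put $f(w)=-g_2(-w)$. Let $0<h\leq\frac12$. The points $(s,w)$ and $(s+h,w+h)$ have the same third coordinate. If both lie in $B'$, then
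$$\big|[f(w+h)-f(w)]-[g_1(s+h)-g_1(s)]\big|\leq3\kappa r .$$
Both do lie in $B'$ for all $(s,w)\in[0,1-h]^2$ outside area $38\kappa$. Fixing a suitable $s$, we find a number $\Delta(h)$ such that
\begin{equation}\label{eq:incr}
|f(w+h)-f(w)-\Delta(h)|\leq3\kappa r\quad\text{for all } w\in[0,1-h] \text{ outside length } 76\kappa .
\end{equation}

For $h_0=r/4$ we may take $\Delta(h_0)=0$. Indeed, there is an interval of length $r/4$ of values $s$ with $s,s+h_0\in I\cap[0,1]$, and for them $g_1(s+h_0)=g_1(s)$. Since $I$ is good, for some such $s$ both points lie in $B$ for all $w$ outside length $2\kappa r/(r/4)=8\kappa$. Requiring their second and third coordinates to lie in $U_2$ and $U_3$ removes at most $12\kappa$ more.

\step{3} We add up the increments. If $h+h'\leq\frac12$, then, since $3\cdot76\kappa<\frac12$, there is $w$ such that the inequality in (\ref{eq:incr}) holds at $(w,h)$, $(w+h,h')$ and $(w,h+h')$. Hence $|\Delta(h+h')-\Delta(h)-\Delta(h')|\leq9\kappa r$.

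Choose a multiple $h=kh_0$ in $[\frac14,\frac12]$. Then $k\leq2/r$, so $|\Delta(h)|\leq18\kappa$. Thus $f(w+h)-f(w)\leq24\kappa$ outside length $76\kappa$. Since $38\kappa+76\kappa<\frac14$, this inequality holds at some $(s,w)$ with both points in $B'$. There $f(w)$ and $f(w+h)$ are within $\frac1{20}+\kappa$ of $w$ and $w+h$. This gives $\frac14-\frac1{10}-2\kappa\leq24\kappa$, which is false.
\end{proof}

\noindent The second lemma concerns two buyers who must agree on one of many plans. Fix positive integers $C$ and $\Lambda$. For an integer $N\geq2$ put $\ell=CN$ and $m=CN^2$. A {\bf bid} is a pair $(k,x)$ consisting of a plan $k\in\{1,\ldots,m\}$ and a number $x\in[0,1]$. A {\bf list} consists of $\ell$ bids, drawn independently and uniformly. A {\bf price rule} assigns to each list a price for each plan. It is universally measurable, it ignores the order of the bids, and its prices lie in a countable subset of $[-\Lambda,1]$.

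Consider two price rules $p,r$ and two independent lists $a,b$. The surplus of a bid $(k,x)$ in $a$ is $x-p_k(b)$, and that of a bid $(k,y)$ in $b$ is $y-r_k(a)$. The pair $(a,b)$ is {\bf live} if each list has a bid with positive surplus. The rules are {\bf compatible} if, at every live pair, some plan carries both a bid of maximal surplus in $a$ and a bid of maximal surplus in $b$.

\begin{lemma}\rm\label{lem:live}
For fixed $C$ and $\Lambda$, the probability that $(a,b)$ is live tends to $0$ as $N\to\infty$, uniformly over compatible price rules.
\end{lemma}

\begin{proof}
Suppose that for some $\gamma>0$ and arbitrarily large $N$ there are compatible rules for which this probability is at least $4C\gamma$. A live pair has a common plan with positive surplus on both sides. There are $\ell^2$ pairs of positions, each shares a plan with probability $1/m$, and $\ell^2/m=C$. So, given that a specified bid of $a$ and a specified bid of $b$ share a plan, both surpluses are positive with probability at least $4\gamma$. The number in a bid is uniform and independent of the price it faces. Hence, under the same conditioning,
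\begin{equation}\label{eq:plant}
\text{both surpluses are at least $\gamma$ with probability at least $2\gamma$.}
\end{equation}

\step{1} We show that lists can be completed without creating common plans. Fix an initial segment of at most $\log\log N+3$ bids in each list. For each list take a set of completions of probability at least $N^{-1/2}/10$. We claim that, for large $N$, one can pick a completion from each set so that neither completion uses a plan that occurs in the other list.

First discard the completions that use a plan in the other initial segment. They have probability at most $(\log\log N+3)/N$, so each remaining set has probability above $1/N=\ell/m$. Given its size, the set of plans in a random completion is uniformly distributed. So for some $j,j'\leq\ell$, the remaining completions realize more than the fraction $j/m$ of the $j$-element sets of plans on one side, and more than the fraction $j'/m$ of the $j'$-element sets on the other.

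We now use the theorem of \citet{MT}: if $m\geq2j,2j'$ and every member of a family of $j$-element subsets of $\{1,\ldots,m\}$ meets every member of a family of $j'$-element subsets, then the product of the sizes of the families is at most $\binom{m-1}{j-1}\binom{m-1}{j'-1}$. Our families exceed this bound, and the claim follows.

\step{2} We make rounded prices almost independent. Fix $\eta>0$ with $1/\eta$ an integer. Let $\omega_j=(k_j,x_j)$ be the $j$th bid of $a$, and let $c_j$ be $r_{k_j}(a)$ rounded down to a multiple of $\eta$. It takes at most $J$ values, where $J$ does not depend on $N$. The \emph{marks} $Z_j=(\omega_j,c_j)$ are exchangeable. Hence the conditional entropies $H_h=H(c_{h+1}\mid\omega_{h+1},Z_1,\ldots,Z_h)$ are non-increasing in $h$ and lie in $[0,\log J]$. Choose $h\leq\log\log N$ with $H_h-H_{h+2}\leq2\log J/\log\log N$, and put $\sigma=(Z_1,\ldots,Z_h)$.

Let $\alpha_{\sigma,k}$ be the law of $(x,c)$, where $x$ is uniform and $c$ has the conditional law of $c_{h+1}$ given $\sigma$ and $\omega_{h+1}=(k,x)$. In the \emph{product model} we draw $\sigma$ from its true law, and then three independent marks, each with a uniform plan $k$ and with $(x,c)$ drawn from $\alpha_{\sigma,k}$. Write $\boldsymbol\omega$ and $\boldsymbol c$ for the bids and the rounded prices in positions $h+1,h+2,h+3$. The relative entropy of the true law of $(\sigma,\boldsymbol\omega,\boldsymbol c)$ with respect to the product model is
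$$I(\sigma;\boldsymbol\omega)+3H_h-H(\boldsymbol c\mid\sigma,\boldsymbol\omega)\ \leq\ \frac{h\log J}{\lfloor(\ell-h)/3\rfloor}+3(H_h-H_{h+2}).$$
The bound on the mutual information holds because disjoint triples of later bids are independent, and together they have mutual information at most $h\log J$ with $\sigma$. The bound $H(\boldsymbol c\mid\sigma,\boldsymbol\omega)\geq3H_{h+2}$ follows from the chain rule and exchangeability. By Pinsker's inequality, the total variation distance between the two laws tends to $0$ as $N\to\infty$.

Consider $\sigma$ followed by two or three marks. The \emph{completions} of these marks are those choices of the remaining bids that produce the prescribed rounded prices, including the ones in $\sigma$. Call the marks \emph{large} if their completions have probability at least $N^{-1/2}$. Under the true law they fail to be large with probability at most $J^{h+3}N^{-1/2}\to0$. So in the product model, with probability tending to $1$, the three marks are large and so are any two of them.

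Define $\tau$, $\beta_{\tau,k}$ and large marks in the same way for the list $b$ and the rule $p$.

\step{3} We select three similar plans. View $\alpha_{\sigma,k}$ as a law of $(x,r)$ and $\beta_{\tau,k}$ as a law of $(y,p)$ on $[0,1]\times[-\Lambda,1]$. Draw $\sigma$, $\tau$ and a uniform $k$ independently. By (\ref{eq:plant}) and Step 2, with probability at least $\gamma-o(1)$,
\begin{equation}\label{eq:pos}
(\alpha_{\sigma,k}\times\beta_{\tau,k})\{x-p\geq\gamma,\ y-r\geq\gamma\}\geq\gamma .
\end{equation}
Partition the compact space of pairs of laws into $M$ Borel classes of diameter at most $\eta$, in a fixed metric for the weak topology. Draw three plans independently, and denote them from now on by $k_1,k_2,k_3$. By Jensen's inequality, with probability at least $(\gamma-o(1))^3/M^2$ all three satisfy (\ref{eq:pos}) and give pairs $(\alpha_j,\beta_j)=(\alpha_{\sigma,k_j},\beta_{\tau,k_j})$ in the same class.

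Two further properties hold with probability tending to $1$. First, $k_1,k_2,k_3$ and the plans in $\sigma$ and $\tau$ are all distinct. Second, by Markov's inequality, marks drawn from $\alpha_1\times\alpha_2\times\alpha_3$ are large, as a triple and in pairs, with probability at least $1-\eta$, and likewise for the $\beta_j$. For large $N$ we can therefore fix $\sigma,\tau,k_1,k_2,k_3$ with all these properties.

Now let $\eta\to0$, choosing $N$ sufficiently large each time. Along a subsequence $\alpha_j\to\alpha$ and $\beta_j\to\beta$ for $j=1,2,3$. The limits have uniform first marginals and satisfy (\ref{eq:pos}). From here on, $o(1)$ refers to this subsequence.

\step{4} We determine the shape of the limits. Let $(x,r),(x',r')$ be in the support of $\alpha$ and $(y,p),(y',p')$ in the support of $\beta$. If $x>p$ and $y>r$, then
\begin{equation}\label{eq:comon}
\big[(x-p)-(x'-p')\big]\,\big[(y-r)-(y'-r')\big]\geq0 .
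\end{equation}
Suppose not. For small $\eta$ there are large pairs of marks on the plans $k_1,k_2$ that are as close to these points as we wish. Complete them by Step 1. The resulting pair of lists is live, its only common plans are $k_1$ and $k_2$, and the two lists rank these plans strictly and oppositely. This contradicts compatibility.

By (\ref{eq:pos}) there are support points $(x_0,r_0)$ and $(y_0,p_0)$ with $p_0<x_0<1$ and $r_0<y_0<1$. Apply (\ref{eq:comon}) with $(y,p)=(y',p')=(y_0,p_0)$. It shows first that every support point $(x,r)$ with $x>x_0$ has $r\leq r_0$. It then shows that $r'\leq r$ for support points with $x'>x>x_0$. Thus over $]x_0,1]$ the measure $\alpha$ is carried by the graph of a non-increasing function $\bar r\leq r_0$, and this graph lies in the support. In the same way $\beta$ gives a non-increasing $\bar p\leq p_0$ on $]y_0,1]$.

Choose interior points $x^*$ and $y^*$ of these intervals at which $\bar r$ and $\bar p$ are differentiable. Comparing $(x^*,y^*)$ with nearby points in (\ref{eq:comon}) gives
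$$\big(\xi-\bar p'(y^*)\zeta\big)\big(\zeta-\bar r'(x^*)\xi\big)\geq0\quad\text{for all real }\xi,\zeta .$$
This is impossible if $\bar p'(y^*)=0$. Hence $\bar p'(y^*)=-\lambda$ for some $\lambda>0$.

\step{5} We return to the exact prices. Fix $w>0$ so small that $y^*+w<1$, $4\lambda w<1-x_0$, $p_0+\lambda w<x_0$, and $|\bar p(y)-\bar p(y^*)+\lambda(y-y^*)|\leq\lambda w/100$ on $[y^*,y^*+w]$. The closed sets
$$\{y^*\leq y\leq y^*+w,\ |p-\bar p(y^*)+\lambda(y-y^*)|\geq\lambda w/50\}\quad\text{and}\quad\{x\geq x_0,\ 2r\geq r_0+y_0\}$$
are null for $\beta$ and $\alpha$ respectively. So they have measure $o(1)$ for the $\beta_j$ and the $\alpha_j$. Write $p_j=p_{k_j}(b)$ and $r_j=r_{k_j}(a)$. For small $\eta$ we obtain the following.
\begin{itemize}
\item[(A)] There is a compact set $\Xi\subseteq[0,1]^3$ of volume $1-o(1)$ such that, for $\xi\in\Xi$, the bids $(k_j,y^*+w\xi_j)$, $j=1,2,3$, carry large marks whose completions all satisfy $|p_j-\bar p(y^*)+\lambda w\xi_j|\leq\lambda w/40$. In particular $p_j<x_0$. Fix such marks, and call their set of completions $\mathcal B(\xi)$.
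\item[(B)] For $i\neq j$ there is a compact set of pairs $(x_i,x_j)$, filling $]x_0,1[^2$ up to area $o(1)$, for which the bids $(k_i,x_i),(k_j,x_j)$ carry large marks whose completions all satisfy $r_i,r_j<y_0$. The values of $(x_j-x_i)/(\lambda w)$ that lie in $[-2,2]$ form a compact set $E_{ij}$ of length $4-o(1)$.
\end{itemize}

For $\xi\in\Xi$ choose a price vector $(p_1^*,p_2^*,p_3^*)$ that occurs on $\mathcal B(\xi)$ such that, for each ordered pair $i\neq j$, at least a tenth of $\mathcal B(\xi)$ has $p_j-p_i\leq p_j^*-p_i^*$. Each of these six requirements rules out at most a tenth of $\mathcal B(\xi)$, so such a vector exists. Put $P_{ij}(\xi)=(p_j^*-p_i^*)/(\lambda w)$. By (A) it is within $\frac1{20}$ of $\xi_i-\xi_j$.

Suppose $P_{ij}(\xi)<e<P_{ij}(\xi')$, where $e=(x_j-x_i)/(\lambda w)\in E_{ij}$. Let $\theta$ be a median of $r_i-r_j$ over the completions given by (B). By Step 1 we can choose one of them with $r_i-r_j\leq\theta$, and a completion in $\mathcal B(\xi)$ with $p_j-p_i\leq p^*_j-p^*_i$, so that $k_i$ and $k_j$ are the only common plans. The pair of lists is live, and $x_j-p_j>x_i-p_i$. By compatibility, the surplus in $b$ is at least as high at $k_j$ as at $k_i$. That is,
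$$w(\xi_i-\xi_j)\leq r_i-r_j\leq\theta .$$
The same argument for $\xi'$, with the inequalities reversed, gives $w(\xi'_i-\xi'_j)\geq\theta$. Hence $\xi_i-\xi_j\leq\xi_i'-\xi_j'$.

The map $\xi\mapsto(\xi_1-\xi_2,\xi_2-\xi_3,\xi_3-\xi_1)$ sends the uniform law on the cube to a law on $\mathbb H$ whose density is positive almost everywhere. So the image $B$ of $\Xi$ fills $\mathbb H$ up to area $o(1)$. For each $z\in B$ choose a preimage $\xi\in\Xi$, and let $P(z)=(P_{12}(\xi),P_{23}(\xi),P_{31}(\xi))$. For small $\eta$, the map $P$ and the sets $E_{12},E_{23},E_{31}$ satisfy the hypotheses of Lemma \ref{lem:rigid}. But $P$ has countable range, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We choose $\delta>0$ small, then integers $L$ and $C$ large, and finally $N$ large. Put $\delta'=\delta/(L-1)$ and $\Lambda=\lceil1/\delta'\rceil+L$.

\step{1} We describe the auction. There are $L$ \emph{roles}. For each pair of distinct roles there is a separate \emph{market} with $m$ goods. Under plan $k$ the lower role needs good $k$ of this market, and the higher role needs all its other goods. The two needs can be met together only under the same plan, and then they exhaust the market.

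Each buyer independently draws a uniform role, and an independent list for each of the $L-1$ markets of that role. A set $S$ of goods \emph{meets} a bid $(k,x)$ if it contains what her role needs under plan $k$ in that market. Her value for $S$ is $0$ unless $S$ meets a bid in each of her markets. In that case it is $1$ plus $\delta'$ times the sum, over her markets, of the highest bid met. Her utility is value minus payment. A buyer is \emph{served} if her value is positive, and then it lies in $[1,1+\delta]$. The domain may be any Borel set of quasilinear types with monotone valuations that contains the types just described.

\step{2} We prove $(i)$. Let $F$ be the Vickrey--Clarke--Groves mechanism with pivot payments, in which the seller values ``no sale'' at $n$ and every sale at $0$, and ties favor a sale. It is deterministic, strategy-proof and individually rational, and its payments are non-negative. If all buyers can be served together, then there is a sale, and each buyer pays at least $n-(n-1)(1+\delta)\geq1-n\delta$.

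All can be served if their roles are distinct and every two of them have a common plan in their common market. Two lists have no common plan with probability tending to $e^{-C}$ as $N\to\infty$. So for large $N$,
$$E_\mu[F]\geq n(1-n\delta)\big(1-n^2/L-n^2e^{-C}\big)\geq n-\epsilon .$$

\step{3} We prove $(ii)$. Consider two buyers, say $1$ and $2$, with distinct roles. Condition on everything except their lists $a$ and $b$ in their common market. Given $b$, the bundles $(t,S)$ that buyer $1$ obtains under $G$ as $a$ varies form her menu. By strategy-proofness each set $S$ has at most one price in it, so the menu is finite.

Say that a bundle in the menu \emph{fits} plan $k$ if $S$ contains, in the common market, exactly what she needs under $k$, and meets a bid in each of her other markets. Let $\phi(S)$ be the sum of the highest bids met in those other markets. Put
$$p_k(b)=\min\Big(\{1\}\cup\big\{(t-1)/\delta'-\phi(S)\ \big|\ (t,S)\text{ fits }k\big\}\Big),$$
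and define $r_k(a)$ in the same way from the menu of buyer $2$. Since $G$ has countable range, these prices lie in a countable subset of $[-\Lambda,1]$. The set of $b$ for which a given bundle is in the menu is analytic, so the prices are universally measurable. Thus $p$ and $r$ are price rules.

If a bid has surplus $s>0$, then the buyer's menu offers her utility at least $\delta's$. If both buyers are served, then their bundles fit one and the same plan $k$, and the utility of each is at most $\delta'$ times the surplus of her highest bid on $k$. At a live pair both have positive utility, so both are served, and these two bounds show that $k$ carries a bid of maximal surplus in each list. Hence the rules are compatible.

Conversely, if both are served, then by individual rationality each has a bid with non-negative surplus. A surplus of exactly zero has probability zero. By Lemma \ref{lem:live}, both are served with probability $o(1)$ as $N\to\infty$, uniformly in $G$ and in the conditioning.

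Two buyers have the same role with probability $1/L$. The number of served buyers is at most one plus the number of served pairs. So the expected sum of values is at most
$$(1+\delta)\big(1+n^2/L+o(1)\big)\leq1+\epsilon .$$
By individual rationality, revenue does not exceed the sum of values.
\end{proof}

\section{\bf Concluding Remarks}\label{sec:con}

Neither single-crossing nor quasilinearity is needed for finite range approximation. For one buyer, continuity and monotonicity in money suffice. For several expected utility buyers and finitely many allocations, lotteries make the approximation possible under every prior. Without lotteries the guarantee falls to exactly $1/n$, and this loss can arise merely from requiring prices to be rational numbers. Theorem \ref{thm:upper} also shows that the mechanisms of Theorem \ref{thm:lottery} cannot in general be replaced by mixtures of deterministic, strategy-proof and individually rational mechanisms with finite range.

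In Theorem \ref{thm:lottery}, incentives and participation are evaluated before the lottery is drawn, and payments may be random. The theorem gives no bound on the size of the range that is uniform over priors. It also does not cover divisible goods whose supply constraint must hold in every realization. We leave these questions open.

\begin{thebibliography}{99}

\bibitem[Abreu and Matsushima(1992)]{AM}
\textsc{Abreu, D., and Matsushima, H.} (1992): ``Virtual Implementation in Iteratively Undominated Strategies: Complete Information,'' \emph{Econometrica}, 60, 993--1008.

\bibitem[Babaioff et al.(2017)]{BGN}
\textsc{Babaioff, M., Gonczarowski, Y. A., and Nisan, N.} (2017): ``The Menu-Size Complexity of Revenue Approximation,'' \emph{Proceedings of STOC}; arXiv:1604.06580.

\bibitem[Blum et al.(1993)]{BLR}
\textsc{Blum, M., Luby, M., and Rubinfeld, R.} (1993): ``Self-Testing/Correcting with Applications to Numerical Problems,'' \emph{Journal of Computer and System Sciences}, 47, 549--595.

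\bibitem[Blumrosen et al.(2007)]{BNS}
\textsc{Blumrosen, L., Nisan, N., and Segal, I.} (2007): ``Auctions with Severely Bounded Communication,'' \emph{Journal of Artificial Intelligence Research}, 28, 233--266.

\bibitem[Brustle et al.(2020)]{BCD}
\textsc{Brustle, J., Cai, Y., and Daskalakis, C.} (2020): ``Multi-Item Mechanisms without Item-Independence: Learnability via Robustness,'' \emph{Proceedings of EC}; arXiv:1911.02146.

\bibitem[Carbajal and Mualem(2026)]{CM}
\textsc{Carbajal, J. C., and Mualem, A.} (2026): ``Evaluating the Performance of Approximation Mechanisms under Budget Constraints,'' arXiv:2602.14120.

\bibitem[Fiat et al.(2012)]{FKKV}
\textsc{Fiat, A., Karlin, A. R., Koutsoupias, E., and Vidali, A.} (2012): ``Approaching Utopia: Strong Truthfulness and Externality-Resistant Mechanisms,'' arXiv:1208.3939.

\bibitem[Gonczarowski and Weinberg(2018)]{GW}
\textsc{Gonczarowski, Y. A., and Weinberg, S. M.} (2018): ``The Sample Complexity of Up-to-$\varepsilon$ Multi-Dimensional Revenue Maximization,'' \emph{Proceedings of FOCS}; arXiv:1808.02458.

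\bibitem[Goswami(2024)]{Goswami}
\textsc{Goswami, M. P.} (2024): ``Approximate Revenue from Finite Range Mechanisms,'' arXiv:2412.08342.

\bibitem[Hart and Nisan(2013)]{HN}
\textsc{Hart, S., and Nisan, N.} (2013): ``The Menu-Size Complexity of Auctions,'' \emph{Proceedings of EC}.

\bibitem[Lavi et al.(2003)]{LMN}
\textsc{Lavi, R., Mu'alem, A., and Nisan, N.} (2003): ``Towards a Characterization of Truthful Combinatorial Auctions,'' \emph{Proceedings of FOCS}.

\bibitem[Madar\'asz and Prat(2017)]{MP}
\textsc{Madar\'asz, K., and Prat, A.} (2017): ``Sellers with Misspecified Models,'' \emph{Review of Economic Studies}, 84, 790--815.

\bibitem[Matsumoto and Tokushige(1989)]{MT}
\textsc{Matsumoto, M., and Tokushige, N.} (1989): ``The Exact Bound in the Erd\H{o}s--Ko--Rado Theorem for Cross-Intersecting Families,'' \emph{Journal of Combinatorial Theory, Series A}, 52, 90--97.

\bibitem[Montanari(2008)]{Montanari}
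\textsc{Montanari, A.} (2008): ``Estimating Random Variables from Random Sparse Observations,'' \emph{European Transactions on Telecommunications}, 19, 385--403.

\bibitem[Raghavendra and Tan(2012)]{RT}
\textsc{Raghavendra, P., and Tan, N.} (2012): ``Approximating CSPs with Global Cardinality Constraints Using SDP Hierarchies,'' \emph{Proceedings of SODA}.

\bibitem[Roberts(1979)]{Roberts}
\textsc{Roberts, K.} (1979): ``The Characterization of Implementable Choice Rules,'' in J.-J. Laffont (ed.), \emph{Aggregation and Revelation of Preferences}, North-Holland.

\end{thebibliography}
\end{document}
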